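# When Is the Likelihood Cross-Validated Smoothing Parameter for Ordered Data of Order $1/n$?

Claude

*Autonomous unpublished manuscript*

## Abstract

Racine, Li and Yan (2017) introduced a kernel estimator for ordered discrete data. Their main theorem states that its likelihood cross-validated smoothing parameter $\hat\lambda$ is $O_p(n^{-1})$ if the distribution is non-uniform, its support is finite, and the parameter tends to zero. We study the unrestricted maximizer for i.i.d. data from any distribution on the non-negative integers whose support contains two consecutive values. We prove that $\hat\lambda=O_p(n^{-1})$ if and only if the support is finite, two consecutive values in it have different probabilities, and the distribution lies off an explicit curve. For every such distribution with finite support we find the limit of $\hat\lambda$, suitably normalized. Each of the rates $n^{-1},n^{-1/3},n^{-1/5},\dots$ occurs, so the earlier theorem needs correction when the support has gaps. For infinite supports, under a summability condition and a non-vanishing first-order bias, we show that $\hat\lambda$ is never $o_p(n^{-1/2})$, and we give a necessary and sufficient condition for $\hat\lambda=O_p(n^{-\beta})$ for each $0<\beta\le1/2$.

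## 1 Introduction

The ordered kernel of Racine, Li and Yan (2017), henceforth RLY, moves from the sample proportions to the uniform distribution as its parameter $\lambda$ moves from 0 to 1. Their main result (Theorem 4.1 of the working paper) is that likelihood cross-validation (LCV) selects $\hat\lambda=O_p(n^{-1})$. From this they deduce that the smoothed estimator has the same normal limit as the sample proportion.

The theorem gives only an upper bound, assumes that $\lambda\to0$, and is confined to finite supports. The last restriction matters for counts, such as the patent counts in their application, which have no natural upper bound.

We drop both assumptions and determine exactly when the rate $n^{-1}$ holds. It can fail in three ways.

1. Smoothing with some $\lambda>0$ may leave the distribution unchanged. This happens for certain non-uniform distributions, and then $\hat\lambda$ does not tend to zero.
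2. On a support with gaps, the first-order bias may vanish. If the support is finite and the first failure is absent, a bias of order $\lambda^k$ gives $\hat\lambda$ the exact order $n^{-1/(2k-1)}$.
3. On an infinite support, values observed exactly once keep appearing, and they push $\hat\lambda$ upward.

We find the limit of $\hat\lambda$ in all finite support cases, and we characterize the convergence $\hat\lambda\to0$ on all supports. For infinite supports, under two regularity conditions, we characterize every polynomial rate. One consequence is that the usual normal limit of the cross-validated estimator fails for Poisson data.

## 2 Background

Aitchison and Aitken (1976) proposed LCV for categorical kernels. For a fixed finite set of cells, Bowman (1980) studied its consistency and Bowman et al. (1984) its large-sample optimality. The Taylor expansion that gives our constant in the regular finite case is of the kind used in that literature. Ouyang et al. (2006) analyzed least squares cross-validation and separated uniform from non-uniform variables. Hall and Titterington (1987) let the number of cells grow with $n$, whereas our distribution is fixed.

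Two earlier findings are close in spirit to our results for infinite supports. Hall (1981) showed that empty and nearly empty cells can make LCV erratic for binary data. For continuous data, the sensitivity of LCV to isolated observations is known from Schuster and Gregory (1981), Hall (1987) and Broniatowski et al. (1989). The last paper characterizes strong consistency by the stability of the sample extremes. We borrow from this work the idea of measuring isolation by nearest-neighbour distances. These results do not cover the kernel of RLY, who exclude tail effects by assuming a finite support.

## 3 The Estimator of $p(x)$ and Its Bias

### 3.1 The Estimator

Let $X_1,X_2,\dots$ be i.i.d. non-negative integers with probability function $p$. The support is $\mathcal D=\{x:p(x)>0\}=\{a_1<a_2<\cdots\}$, of size $c\le\infty$. As in RLY, we assume throughout that the smallest distance between support points is 1. Write
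$$\bar F(x)=P(X_1\ge x),\qquad N_x=\#\{i\le n:X_i=x\},\qquad p_n(x)=N_x/n .$$

Let $\mathcal D_n$ be either $\mathcal D$ or the set of values in the full sample. All results hold for both choices. For $z,x\in\mathcal D_n$, the kernel and the estimator are
$$l(z,x,\lambda)=\frac{\lambda^{|z-x|}}{\Lambda_z},\qquad \Lambda_z=\sum_{y\in\mathcal D_n}\lambda^{|z-y|},\qquad \hat p_\lambda(x)=\frac1n\sum_{i=1}^n l(X_i,x,\lambda).$$
For $n\ge2$, let $\hat\lambda$ be any measurable maximizer over the whole of $[0,1]$ of
$$CV(\lambda)=\sum_{i=1}^n\log\Big\{\frac1n\sum_{j\ne i}l(X_j,X_i,\lambda)\Big\}.$$
We use the conventions $0^0=1$, $1/\infty=0$ and $\log0=-\infty$.

### 3.2 Properties of the Kernel

Let $\Lambda_z^*(\lambda)$ and $K_\lambda(z,x)$ be the normalizer and the kernel when $\mathcal D_n=\mathcal D$, and put $p_\lambda(x)=\sum_zp(z)K_\lambda(z,x)$.

**1. Distributions unchanged by smoothing.** For finite $\mathcal D$, define
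$$\pi_\theta(x)=\frac{\Lambda_x^*(\theta)}{\sum_{z\in\mathcal D}\Lambda_z^*(\theta)},\qquad \mathcal E=\{\pi_\theta:0<\theta\le1\}.$$
For infinite $\mathcal D$, set $\mathcal E=\emptyset$. If $\lambda>0$, then $p_\lambda=p$ if and only if $\mathcal D$ is finite and $p=\pi_\lambda$.

To see this, we may assume that the normalizers are finite. With $f=p/\Lambda^*$,
$$p_\lambda(x)-p(x)=\sum_{z\in\mathcal D}\lambda^{|z-x|}\{f(z)-f(x)\}.\tag{1}$$
The function $f$ is positive and summable, so it attains its maximum. At that point (1) vanishes only if $f$ is constant, which requires $\mathcal D$ to be finite. The converse is immediate from (1).

**2. The first-order bias.** We have $p_\lambda(x)=p(x)+\lambda\Delta(x)+O(\lambda^2)$, where
$$\Delta(x)=\sum_{z\in\mathcal D,\,|z-x|=1}\{p(z)-p(x)\}.$$
Put $I=\sum_{x\in\mathcal D}\Delta(x)^2/p(x)$. Since
$$\sum_xp(x)\Delta(x)=-\sum_{x,x+1\in\mathcal D}\{p(x+1)-p(x)\}^2,$$
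we have $I>0$ if and only if $p(x)\ne p(x+1)$ for some $x,x+1\in\mathcal D$.

**3. The order of the bias.** Let $\mathcal D$ be finite and $p\notin\mathcal E$. Then $p_\lambda-p$ is a non-zero rational function of $\lambda$, so
$$p_\lambda-p=\lambda^k\Delta_k+O(\lambda^{k+1})$$
for a unique $k\ge1$ and $\Delta_k\ne0$. With $\tilde p(x)=p(x-1)+p(x+1)$, define the positive constants
$$I_k=\sum_{x\in\mathcal D}\frac{\Delta_k(x)^2}{p(x)},\qquad S=\sum_{x\in\mathcal D}\frac{\tilde p(x)}{p(x)}.$$
Here $k=1$ exactly when $I>0$, and then $I_1=I$.

## 4 Smoothing Parameter Selection by LCV

### 4.1 Necessary and Sufficient Conditions

**Theorem 4.1.** *For every $p$ as in Section 3.1:*

*(a) $\hat\lambda=O_p(n^{-1})$ if and only if $\mathcal D$ is finite, $p\notin\mathcal E$ and $I>0$.*

*(b) $\hat\lambda\to0$ in probability if and only if $p\notin\mathcal E$ and $x\bar F(x)\to0$ as $x\to\infty$.*

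All proofs are in the appendix.

### 4.2 Finite Support

**Theorem 4.2.** *Let $\mathcal D$ be finite and $p\notin\mathcal E$. Then $\hat\lambda\to0$ almost surely and*
$$n\hat\lambda^{2k-1}\xrightarrow{p}\frac{S}{kI_k}.$$
*If $k=1$, write $\kappa(p)=S/I$ and $\dot\kappa(x)=\partial\kappa/\partial p(x)$. Then $n\hat\lambda=\kappa(p_n)+O(n^{-1})$ almost surely, and hence*
$$\sqrt n\,\{n\hat\lambda-\kappa(p)\}\xrightarrow{d}N\big(0,\operatorname{Var}\dot\kappa(X_1)\big).$$

Now let $p\in\mathcal E$ and $c\ge3$. The set $\Theta=\{0\}\cup\{\theta\in(0,1]:\pi_\theta=p\}$ is finite, because the rational function $\Lambda^*_{a_1}/\Lambda^*_{a_2}$ equals 1 at 0 and is less than 1 on $(0,1)$. Near each $\theta\in\Theta$, write
$$(p_\lambda-p)/p=(\lambda-\theta)^{k_\theta}\{v_\theta+o(1)\},\qquad v_\theta\ne0 .$$
Let $\mathcal C_\theta=\{t^{k_\theta}v_\theta:t\in\mathbb R\}$, with $t\ge0$ required if $\theta=0$ and $t\le0$ required if $\theta=1$. Let $Z$ be standard Gaussian in $\mathcal H=\{f:\sum pf=0\}$, with norm $\|f\|^2=\sum pf^2$. Define
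$$V_\theta=c-\operatorname{tr}K_\theta-\tfrac12\operatorname{dist}^2\big(Z-K_\theta Z,\ \mathcal C_\theta\big).$$
In particular, $V_0=0$.

**Theorem 4.3.** *Let $p\in\mathcal E$. If $c\ge3$, then*
$$\hat\lambda\xrightarrow{d}\operatorname*{argmax}_{\theta\in\Theta}V_\theta .$$
*The maximizer is almost surely unique, and it is positive with probability at least $1/2$. If $c=2$, then $\hat\lambda\xrightarrow{d}1/\max(1,2\chi_1^2-1)$.*

**Remark.** For uniform $p$ with $c\ge3$, we have $\Theta=\{0,1\}$, $K_1Z=0$, and $\mathcal C_1$ is a half-line. The limit therefore equals 1 with probability
$$\tfrac12P(\chi^2_{c-1}<2c-2)+\tfrac12P(\chi^2_{c-2}<2c-2).$$

### 4.3 Infinite Support

Call $x$ a *singleton* if $N_x=1$, and let $d_x$ be its distance to the nearest other observation. With $M_x=N_{x-1}+N_{x+1}$, define
$$T_n=\sum_{x:N_x=1}d_x,\qquad S_n=\sum_{x\in\mathcal D_n:\,N_x\ne1}\frac{M_x}{N_x-1}.$$
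The remaining results use the condition
$$\sum_j\Big\{\frac{p(a_j)^2}{p(a_{j+1})}+\frac{p(a_{j+1})^2}{p(a_j)}\Big\}<\infty ,\tag{A}$$
which implies $I<\infty$. It holds for finite supports and for the Poisson, negative binomial and Zipf distributions. The condition $I>0$ is automatic if $\mathcal D$ contains all large integers.

**Theorem 4.4.** *Assume (A), $I>0$, $p\notin\mathcal E$ and $x\bar F(x)\to0$. Then*
$$\hat\lambda=\{1+o_p(1)\}\,\frac{S_n+\sqrt{S_n^2+4nIT_n}}{2nI}.$$

On a finite support, $T_n=0$ eventually and $S_n\to S$, so the formula reduces to $S/(nI)$. On an infinite support it determines which polynomial rates hold. The boundary case involves the following geometric decay condition: for some integer $m\ge1$,
$$\bar F(x+m)\le\tfrac12\bar F(x)\ \text{ for all }x\ge0,\qquad \#\{x:t<p(x)\le2t\}\le m\ \text{ for all }t>0.\tag{G}$$
Conditions like the second are familiar from occupancy problems; see Bogachev et al. (2008).

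**Theorem 4.5.** *Let $\mathcal D$ be infinite, and assume (A) and $I>0$.*

*(a) $\hat\lambda$ is not $o_p(n^{-1/2})$.*

*(b) $\hat\lambda=O_p(n^{-1/2})$ if and only if (G) holds. In that case $nI\hat\lambda^2-T_n\xrightarrow{p}0$.*

*(c) For $0<\beta<1/2$, $\hat\lambda=O_p(n^{-\beta})$ if and only if $\bar F(x)=O(x^{-1/(1-2\beta)})$.*

*(d) If $\bar F(x)\sim(\nu/x)^\alpha$ with $\nu>0$ and $\alpha>1$, then*
$$n^{1-1/\alpha}\hat\lambda^2\xrightarrow{d}\frac\nu I\sum_{j\ge1}\min(\xi_{j-1}-\xi_j,\ \xi_j-\xi_{j+1}).$$
*Here $\xi_0=\infty$, $\xi_j=\Gamma_j^{-1/\alpha}$, and the $\Gamma_j$ are the arrival times of a unit rate Poisson process.*

**Corollary 4.1.** *Consider the statement*
$$\sqrt n\{\hat p_{\hat\lambda}(x)-p(x)\}\xrightarrow{d}N\big(0,p(x)(1-p(x))\big).\tag{2}$$
*If $\mathcal D$ is finite and $p\notin\mathcal E$, then (2) holds for all $x\in\mathcal D$, whatever the value of $k$. If $\mathcal D$ is infinite, (A) holds and $y\bar F(y)\to0$, then (2) fails at every $x\in\mathcal D$ with $\Delta(x)\ne0$.*

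## 5 Illustrations

**A support with a gap.** Let $\mathcal D=\{0,1,g+1\}$ with $g\ge2$, and let $p=(\frac14,\frac14,\frac12)$. Then $p\notin\mathcal E$, since $\pi_\theta(0)<\pi_\theta(1)$ for $0<\theta<1$ and $\pi_1$ is uniform. Equation (1) gives $k=g$ and $\Delta_g=(0,\frac14,-\frac14)$. Thus $I_g=3/8$, $S=2$, and
$$n\hat\lambda^{2g-1}\xrightarrow{p}\frac{16}{3g}.$$
Here $p$ is non-uniform and $\hat\lambda\to0$, so this is a counterexample to the theorem of RLY as stated. Their proof is written out only for consecutive supports. On $\{0,1,4\}$, a support they mention, the rate is $n^{-1/5}$.

**A non-uniform distribution without gaps.** Let $\mathcal D=\{0,1,2\}$ and $p=(7,8,7)/22$. Then $\Theta=\{0,\frac14,\frac12\}$. The eigenvalues of $K_{1/4}$ on $\mathcal H$ are $15/21$ and $10/21$, so
$$V_{1/4}\ge\tfrac{17}{21}-\tfrac12\big(\tfrac{11}{21}\big)^2\|Z\|^2 .$$
The limit of $\hat\lambda$ therefore lies in $\{\frac14,\frac12\}$ with probability at least $1-e^{-357/121}>0.94$.

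**Standard count distributions.** Poisson and negative binomial distributions satisfy (G), because all their probabilities are positive and $p(x+1)/p(x)$ has a limit below 1. For the geometric distribution $p(x)=2^{-x-1}$ we have $I=1/4$. Hence $\sqrt n\hat\lambda=2\sqrt{T_n}+o_p(1)$, which concentrates near the points $0,2,2\sqrt2,2\sqrt3,\dots$.

## 6 Summary

LCV for the RLY kernel has rate $n^{-1}$ exactly when the support is finite, the first-order bias is non-zero, and no positive amount of smoothing leaves the distribution unchanged. Theorems 4.2 and 4.3 together cover every finite support with minimum distance 1. For infinite supports, Theorem 4.1 needs no regularity condition. The finer classification in Theorem 4.5 assumes (A) and $I>0$, and we have not determined the exact rate when either fails.

## 7 Appendix: Proofs of the Main Results

### 7.1 Decomposition of the Criterion

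Put $A_x=n\hat p_\lambda(x)$ and $R_x=\sum_{z\ne x}N_z\lambda^{|z-x|}\Lambda_x/\Lambda_z$, so that $\Lambda_xA_x=N_x+R_x$. Deleting an observation at $x$ lowers $A_x$ by $1/\Lambda_x$. Up to a term free of $\lambda$, the criterion $CV$ therefore equals $L_n=G_n-nD_n$, where
$$G_n(\lambda)=\sum_{N_x\ge1}N_x\log\Big(1-\frac1{N_x+R_x}\Big)\le0,\qquad D_n(\lambda)=\sum_{N_x\ge1}p_n(x)\log\frac{p_n(x)}{\hat p_\lambda(x)}\ge0 .$$
If $\mathcal D_n$ is infinite, we set $D_n(1)=\infty$ and $L_n(1)=-\infty$. Note that $L_n(0)=-\infty$ exactly when $T_n\ge1$.

Primes denote derivatives in $\lambda$, and $C$ is a constant that may change between occurrences. If $\mathcal D$ is finite, then almost surely $\mathcal D_n=\mathcal D$ and $T_n=0$ for large $n$. Lemmas 7.1–7.3 are proved in Section 7.7, without using the theorems.

### 7.2 Proof of Theorem 4.1

(a) For finite $\mathcal D$, the claim follows from Theorems 4.2 and 4.3, which are proved next.

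Let $\mathcal D$ be infinite and fix $t>0$. Apply Lemma 7.2(i) with $\epsilon_n=t/n$. Outside an event of vanishing probability, $T_n\ge1$ implies that $L_n'>0$ on $(0,t/n]$, and hence that $\hat\lambda>t/n$. By Lemma 7.3(i), $\limsup_nP(n\hat\lambda>t)\ge e^{-1}$ for every $t$. Thus $n\hat\lambda$ is not tight.

(b) If $p\in\mathcal E$, apply Theorem 4.3. Otherwise, Lemma 7.1(ii) and the subsequence criterion for convergence in probability show that $\hat\lambda=o_p(1)$ if and only if $T_n=o_p(n)$. Now use Lemma 7.3(ii) with $\alpha=1$. $\square$

### 7.3 Proof of Theorem 4.2

Lemma 7.1(ii) gives $\hat\lambda\to0$ almost surely. We have $CV(\lambda)=nh(\lambda,1/n,p_n)$, where
$$h(\lambda,\epsilon,q)=\sum_xq(x)\log\{q_\lambda(x)-\epsilon/\Lambda_x\}$$
is smooth near $(0,0,p)$. Moreover,
$$\partial_\epsilon h(\lambda,0,q)=-\sum_x\frac{q(x)}{\Lambda_xq_\lambda(x)},\qquad \Lambda_xq_\lambda(x)=q(x)+\lambda\tilde q(x)+O(\lambda^2).$$
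Expanding $\partial_\lambda h$ in $\epsilon$ gives, for small $\lambda$,
$$L_n'(\lambda)=-nD_n'(\lambda)+S(p_n)+O(\lambda+n^{-1}),$$
where $S(p_n)$ denotes $S$ evaluated at $p_n$. Since $D_n'(0)=0$, we have $L_n'(0)\to S>0$. So $\hat\lambda$ is eventually interior, and
$$nD_n'(\hat\lambda)=S(p_n)+O(\hat\lambda+n^{-1}).\tag{3}$$

Put $u=\hat p_\lambda-p_n$ and $\eta=\max_x|p_n(x)-p(x)|$. Then
$$u=\lambda^k\{\Delta_k+O(\lambda)\}+O(\lambda\eta),\qquad u'=k\lambda^{k-1}\{\Delta_k+O(\lambda)\}+O(\eta).\tag{4}$$
As $\sum_xu'(x)=0$, we have $D_n'=\sum_xu(x)u'(x)/\hat p_\lambda(x)$. Therefore
$$nD_n'(\hat\lambda)=\{kI_k+o(1)\}\,n\hat\lambda^{2k-1}+O(n\hat\lambda^k\eta+n\hat\lambda\eta^2).$$
Here $n\hat\lambda\eta^2=o_p(1)$ and $n\hat\lambda^k\eta=(n\hat\lambda^{2k-1})^{1/2}(n\hat\lambda\eta^2)^{1/2}$. The remainder is thus $o_p(1+n\hat\lambda^{2k-1})$, and (3) gives the first limit.

If $k=1$, then $D_n'(\lambda)=I(p_n)\lambda+O(\lambda^2)$. Equation (3) gives first $\hat\lambda=O(n^{-1})$ and then $n\hat\lambda=\kappa(p_n)+O(n^{-1})$, almost surely. The delta method gives the normal limit. $\square$

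### 7.4 Proof of Theorem 4.3

Almost surely and uniformly on $[0,1]$,
$$G_n(\lambda)\to-\sum_x\frac{p(x)}{\Lambda_xp_\lambda(x)}.$$
This limit is continuous, and it equals $-\operatorname{tr}K_\theta$ whenever $p_\theta=p$. For such $\theta$, Property 1 gives $p(z)K_\theta(z,x)=p(x)K_\theta(x,z)$. Hence, with $Z_n=\sqrt n(p_n-p)/p\xrightarrow{d}Z$,
$$\sqrt n(\hat p_\theta-p_n)/p=K_\theta Z_n-Z_n.\tag{5}$$

Let $c\ge3$. We use approximating cones, as in Chernoff (1954). Choose small disjoint closed neighbourhoods $U_\theta\subset[0,1]$ of the points of $\Theta$. Outside their union, $L_n\to-\infty$ uniformly, whereas $L_n(0)\to-c$.

By (5), $L_n(\theta)=O_p(1)$. A maximizer $\lambda$ over $U_\theta$ therefore satisfies $nD_n(\lambda)=O_p(1)$. Pinsker's inequality gives $p_\lambda-p=O_p(n^{-1/2})$, so $\lambda=\theta+tn^{-1/(2k_\theta)}$ with $t=O_p(1)$. Uniformly over bounded admissible $t$,
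$$nD_n(\theta+tn^{-1/(2k_\theta)})=\tfrac12\|t^{k_\theta}v_\theta-(Z_n-K_\theta Z_n)\|^2+o_p(1).$$
The squared norm is also minimized at some $t=O_p(1)$. Consequently $c+\max_{U_\theta}L_n\xrightarrow{d}V_\theta$, jointly over $\theta\in\Theta$.

The trace of $K_\theta$ is strictly decreasing in $\theta$. The difference of two distinct $V_\theta$ is therefore a non-zero constant plus a function of $Z$ that is positively homogeneous of degree 2. It vanishes at most once on each ray, so ties have probability zero. This proves the convergence.

Fix a positive $\theta\in\Theta$. The matrix $K_\theta$ is stochastic and self-adjoint in $L^2(p)$. It is positive semidefinite there, because $(\theta^{|z-x|})$ is a correlation matrix. Its eigenvalues $\mu_j$ on $\mathcal H$ thus lie in $[0,1]$, and
$$E\|Z-K_\theta Z\|^2=\sum_j(1-\mu_j)^2\le\sum_j(1-\mu_j)=c-\operatorname{tr}K_\theta .$$
Since $0\in\mathcal C_\theta$, Markov's inequality gives $P(V_\theta>0)\ge1/2$.

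If $c=2$, then $p$ is uniform and (5) holds for every $\theta$. With $s=2\lambda/(1+\lambda)$, we obtain
$$2+L_n(\lambda)=s-\tfrac12s^2\|Z_n\|^2+o_p(1)$$
uniformly. The limit has the unique maximizer $s=\min(1,\|Z\|^{-2})$, and $\lambda=s/(2-s)$. $\square$

### 7.5 Proof of Theorem 4.4

By Theorem 4.1(b), there is a sequence $\epsilon_n\to0$ with $P(\hat\lambda<\epsilon_n)\to1$. Put $a=nI$. By Lemma 7.2(ii), for some $\omega_n=o_p(1)$,
$$|\lambda L_n'(\lambda)-T_n-\lambda S_n+a\lambda^2|\le\omega_n(T_n+a\lambda^2),\qquad0<\lambda\le\epsilon_n .$$
We work on the event that $\hat\lambda<\epsilon_n$ and $\omega_n<1$. Define
$$\rho(T,a)=\frac{S_n+\sqrt{S_n^2+4aT}}{2a}.$$
This function is non-decreasing in $T$ and non-increasing in $a$, and $\rho(vT,a/v)=v\rho(T,a)$ for $v>0$.

If $\hat\lambda=0$, then $T_n=0$. Also $S_n\le0$, since otherwise $L_n'>0$ near zero. So $\rho(T_n,a)=0$, as required.

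If $\hat\lambda>0$, then $L_n'(\hat\lambda)=0$. For some $|\omega|\le\omega_n$ we thus have
$$(1+\omega)T_n+\hat\lambda S_n-(1-\omega)a\hat\lambda^2=0 .$$
This quadratic has at most one positive root, so $\hat\lambda=\rho((1+\omega)T_n,(1-\omega)a)$. With $v=1/(1-\omega_n)$, the properties of $\rho$ give $\rho(T_n,a)/v\le\hat\lambda\le v\rho(T_n,a)$. $\square$

### 7.6 Proofs of Theorem 4.5 and Corollary 4.1

*Proof of Theorem 4.5.* Each tail condition in the theorem implies $x\bar F(x)\to0$. By Theorem 4.1(b), so does each rate for $\hat\lambda$ under consideration. We may therefore assume this and use Theorem 4.4.

Write $S_n^\pm$ for the positive and negative parts of $S_n$. Then
$$\sqrt{T_n}-S_n^-/\sqrt a\le\sqrt a\,\rho(T_n,a)\le\sqrt{T_n}+S_n^+/\sqrt a .$$
With $H_n=\sum_{N_x\ge1}1/N_x$, Lemma 7.3(iv) gives
$$\sqrt{T_n}-o_p\big(\sqrt{1+T_n}\big)\le\sqrt{nI}\,\hat\lambda\le\sqrt{T_n}+o_p\big(\sqrt{1+T_n+H_n}\big).\tag{6}$$
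Parts (a), (b) and (c) follow from (6) together with parts (i), (iii) and (ii) of Lemma 7.3, respectively. For (c), take $1/\alpha=1-2\beta$.

For (d), let $X^{(1)}\ge\dots\ge X^{(n)}$ be the ordered sample. The smallest uniform order statistics, multiplied by $n$, converge jointly to the $\Gamma_j$. The quantile transformation then gives $X^{(j)}/(\nu n^{1/\alpha})\xrightarrow{d}\xi_j$, jointly for finitely many $j$.

Now $T_n=\sum_i\min_{j\ne i}|X_i-X_j|$. After division by $\nu n^{1/\alpha}$, the contribution of the $r$ largest observations converges to the sum of the first $r$ terms of the series. The other observations contribute at most $2X^{(r+1)}$ to $T_n$, and $\xi_{r+1}\to0$ as $r\to\infty$. Hence $T_n/(\nu n^{1/\alpha})$ converges in distribution to the series. Since $H_n=O_p(n^{1/\alpha})$, (6) completes the proof. $\square$

*Proof of Corollary 4.1.* In the finite case, (4) and Theorem 4.2 give
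$$\hat p_{\hat\lambda}-p_n=O_p(n^{-k/(2k-1)})+o_p(n^{-1/2})=o_p(n^{-1/2}).$$

In the infinite case, put $Y_n=\sqrt n\{p_n(x)-p(x)\}$ and let $\hat Y_n$ be the left side of (2). Since $\hat\lambda=o_p(1)$,
$$\hat Y_n-Y_n=\sqrt n\hat\lambda\{\Delta(x)+o_p(1)\}.$$
Suppose that $\Delta(x)>0$; the other case is symmetric. Then $P(\hat Y_n\ge Y_n)\to1$. If (2) held, both variables would have the same limit, so $E(\arctan\hat Y_n-\arctan Y_n)\to0$. The ordering would give $E|\arctan\hat Y_n-\arctan Y_n|\to0$, and tightness would give $\hat Y_n-Y_n=o_p(1)$. This contradicts Theorem 4.5(a). $\square$

### 7.7 Auxiliary Lemmas

Let $s_n\le T_n$ be the number of singletons. For a singleton $x$ and an occupied cell $z\ne x$, put
$$r_{xz}=|z-x|-d_x\ge0,\qquad w_x=\sum_{z\ne x,\,N_z\ge1}N_z\lambda^{r_{xz}}\ge1 .$$
Fix an occupied cell $z=x_0$, and let $x_1<x_2<\cdots$ be the singletons to its right. Then $d_{x_i}\le x_i-x_{i-1}$, so $r_{x_iz}\ge x_{i-1}-z\ge i-1$. The same argument applies on the left. Thus
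$$\sum_{x\ne z,\,N_x=1}u^{r_{xz}}\le\frac2{1-u},\qquad0<u<1.\tag{7}$$

**Lemma 7.1.** *Let $D(\lambda)=\sum_xp(x)\log\{p(x)/p_\lambda(x)\}$. The following hold almost surely.*

*(i) For each $\lambda_0\in(0,1)$, $D$ is continuous on $[0,\lambda_0]$ and $D_n\to D$ uniformly there. Also $G_n(\lambda)=T_n\log\lambda+o(n)$ uniformly on $(0,\lambda_0]$.*

*(ii) If $p\notin\mathcal E$, then along any subsequence, $\hat\lambda\to0$ if and only if $T_n/n\to0$.*

*Proof.* We work on the almost sure event that $p_n\to p$ in $\ell^1$.

(i) For $\lambda\le\lambda_0$ we have $1\le\Lambda_z\le\bar\Lambda:=2/(1-\lambda_0)$. Each fixed summand of $D_n$ converges uniformly to the corresponding summand of $D$. It lies between $-\sum_zp_n(z)\lambda_0^{|z-x|}$ and $p_n(x)\log\bar\Lambda$, and both bounds converge in $\ell^1$. This proves the claims about $D$.

The number of occupied cells is at most $L+1+n\sum_{x>L}p_n(x)$ for every $L$, so it is $o(n)$. Each cell with $N_x\ge2$ contributes between $-2\log2$ and 0 to $G_n$. For a singleton, $\lambda^{d_x}/\bar\Lambda\le R_x\le\bar\Lambda\lambda^{d_x}w_x$, so
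$$-\log(1+\bar\Lambda)\le\log\frac{R_x}{1+R_x}-d_x\log\lambda\le\log(\bar\Lambda w_x).$$
By (7), $\sum_{N_x=1}w_x\le\bar\Lambda n$. If $s_n>0$, Jensen's inequality gives
$$\sum_{N_x=1}\log w_x\le s_n\log(\bar\Lambda n/s_n)=o(n).$$
This proves (i).

(ii) We first show that, for every $\epsilon>0$,
$$\liminf_n\ \inf_{\epsilon\le\lambda\le1}D_n(\lambda)>0.\tag{8}$$
For finite $\mathcal D$, $D_n\to D$ uniformly on $[0,1]$, and Property 1 applies.

For infinite $\mathcal D$, part (i) and Property 1 handle any interval $[\epsilon,\lambda_0]$. To treat $\lambda$ near 1, fix $x\in\mathcal D$. The triangle inequality gives $\Lambda_z\ge\lambda^{|z-x|}\Lambda_x$, and so $\hat p_\lambda(x)\le1/\Lambda_x$. Choose $\lambda_0<1$ with $\Lambda_x^*(\lambda_0)>2/p(x)$. For large $n$ we then have $\hat p_\lambda(x)\le p(x)/2$ for all $\lambda\ge\lambda_0$. Pinsker's inequality yields (8).

Suppose that $T_n/n\to0$ along a subsequence. For any fixed $\lambda_1\in(0,1)$,
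$$D_n(\hat\lambda)\le-L_n(\hat\lambda)/n\le-L_n(\lambda_1)/n\to D(\lambda_1).$$
Letting $\lambda_1\downarrow0$ gives $D_n(\hat\lambda)\to0$, and (8) gives $\hat\lambda\to0$.

Conversely, suppose that $\hat\lambda\to0$ and $T_n/n\ge\tau>0$ along a subsequence. Then $\hat\lambda>0$, and (i) gives
$$\{L_n(\hat\lambda)-L_n(1/2)\}/n\le\tau\log(2\hat\lambda)+D(1/2)+o(1)\to-\infty .$$
This contradicts the definition of $\hat\lambda$. $\square$

**Lemma 7.2.** *Let $\epsilon_n\to0$. The following hold uniformly in $0<\lambda\le\epsilon_n$.*

*(i) For every $p$,*
$$\lambda L_n'(\lambda)\ge\frac{\mathbf 1(T_n\ge1)}{2(1+n\lambda)}-o_p(n\lambda).$$

*(ii) Under (A),*
$$\lambda L_n'(\lambda)=T_n+\lambda S_n-nI\lambda^2+o_p(T_n+n\lambda^2).$$

*Proof.* We repeatedly use the following consequence of Markov's inequality, applied to suprema over $\lambda$:
$$Y_{n,x}=o_p(1)\text{ for each }x\quad\text{and}\quad\sum_x\sup_nE|Y_{n,x}|<\infty\quad\Longrightarrow\quad\sum_xY_{n,x}=o_p(1).\tag{9}$$

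*Step 1: the derivatives.* Assume $\lambda\le1/4$. Put
$$W_x=\sum_zN_z2^{-|z-x|},\qquad b_x=\#\{z\in\mathcal D_n:|z-x|=1\},\qquad\delta_x=M_x-b_xN_x .$$
The sequence $EW_x/n$ is summable and does not depend on $n$. Both $1/\Lambda_z-1$ and $\lambda(1/\Lambda_z)'$ equal $-b_z\lambda+O(\lambda^2)$. Also $d\lambda^d\le8\lambda^22^{-d}$ for $d\ge2$. Therefore, with absolute constants,
$$A_x-N_x=\lambda\delta_x+O(\lambda^2W_x),\qquad\lambda A_x'=\lambda\delta_x+O(\lambda^2W_x).\tag{10}$$
Since $A_x\ge(N_x+\lambda M_x)/2$, we also have
$$|A_x-N_x|\le A_x,\qquad\lambda|\delta_x|\le2A_x.\tag{11}$$

The series $\sum_xA_x=n$ converges geometrically and may be differentiated termwise. Hence
$$n\lambda D_n'=\sum_{x\in\mathcal D_n}t_x,\qquad t_x=\frac{\lambda A_x'(A_x-N_x)}{A_x}.$$
Set $t_x=0$ off $\mathcal D_n$. For each fixed $x\in\mathcal D$, (10) shows that $t_x/(n\lambda^2)\to\Delta(x)^2/p(x)$ almost surely, uniformly in $\lambda$.

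Next let $P_x=\sum_{z\ne x}N_z\lambda^{|z-x|}$ and $Q_x=\lambda P_x'$. Both equal $\lambda M_x+O(\lambda^2W_x)$, and $Q_x\ge P_x\ge\lambda M_x$. Moreover $R_x=\{1+O(\lambda)\}P_x$ and $\lambda R_x'=\{1+O(\lambda)\}Q_x$. Thus
$$\lambda G_n'=\sum_{N_x\ge1}g_x,\qquad g_x=\{1+O(\lambda)\}\frac{N_xQ_x}{(N_x+P_x)(N_x-1+P_x)}.$$

*Step 2: proof of (i).* By (10) and (11), $|t_x|\le C\lambda W_x$. So (9) gives $\sum t_x=o_p(n\lambda)$. For small $\lambda$, every $g_x$ is non-negative. Since $P_x\le n\lambda$, a singleton has $g_x\ge1/\{2(1+n\lambda)\}$. This proves (i).

*Step 3: moment bounds.* Assume (A) from now on. For $z\in\mathcal D$, let $J_z=\sum_yN_z^2/(1+N_y)$, where $y$ runs over the predecessor and successor of $z$ in $\mathcal D$, when they exist. Set $J_z=0$ off $\mathcal D$.

Write $N_z^2=N_z(N_z-1)+N_z$ and use $E\{1+\mathrm{Bin}(n-2,q)\}^{-1}\le1/\{(n-1)q\}$. This gives
$$E\frac{N_z^2}{1+N_y}\le n\Big\{p(z)+\frac{p(z)^2}{p(y)}\Big\}.$$
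For $x\in\mathcal D$ put $B_x=W_x+M_x^2/(1+N_x)$, so that $B_x\le W_x+2J_{x-1}+2J_{x+1}$. By (A),
$$\sum_{x\in\mathcal D}\sup_n\frac{E(B_x+J_x)}n<\infty.\tag{12}$$

*Step 4: the term $D_n$.* Let $x\in\mathcal D_n$. If $N_x=0$, then $t_x=\lambda A_x'=\lambda M_x+O(\lambda^2W_x)$. If $N_x\ge1$, then (10) and (11) give
$$t_x=\lambda^2\delta_x^2/A_x+O(\lambda^2W_x)=O(\lambda^2B_x).$$
By (9), (12) and the limit for fixed $x$ in Step 1,
$$n\lambda D_n'=\lambda\sum_{x\in\mathcal D_n,\,N_x=0}M_x+nI\lambda^2+o_p(n\lambda^2).\tag{13}$$

*Step 5: cells with $N_x\ge2$.* Dropping subscripts, we have
$$0\le\frac1{N-1}-\frac{N}{(N+P)(N-1+P)}\le\frac{2P}{(N-1)(N-1+P)} .$$
Since $\lambda M\le P\le\lambda M+C\lambda^2W$,
$$\frac{\lambda MP}{N-1+P}\le\frac{\lambda^2M^2}{N-1}+C\lambda^2W .$$
It follows that $g_x=\lambda M_x/(N_x-1)+O(\lambda^2B_x/N_x)$. Each fixed $N_x$ tends to infinity, so (9) and (12) give
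$$\sum_{N_x\ge2}g_x=\lambda\sum_{N_x\ge2}\frac{M_x}{N_x-1}+o_p(n\lambda^2).\tag{14}$$

*Step 6: singletons.* For a singleton $x$, put $e_x=Q_x/P_x-d_x\ge0$. Then
$$\Big|\frac{Q_x}{P_x(1+P_x)}-d_x\Big|\le e_x+Q_x .$$
Fix $\eta\in(0,1/2]$. We have $Q_x\le\eta+C\lambda^2B_x/\eta$, and $\sum_{N_x=1}B_x=o_p(n)$ by (9). Therefore
$$\sum_{N_x=1}Q_x\le\eta T_n+\eta^{-1}o_p(n\lambda^2).\tag{15}$$

To bound $e_x$, write $r_z=r_{xz}$, so that $w_xe_x=\sum_zr_zN_z\lambda^{r_z}$. For an occupied $z$ with $r_z\ge1$, let $z^\circ$ be the next point of $\mathcal D$ from $z$ in the direction of $x$. Then
$$\lambda N_z\le\eta(1+N_{z^\circ})+\lambda^2J_z/\eta .$$
We multiply by $r_z\lambda^{r_z-1}$ and sum over these $z$, using three facts.

- The sequence $r\lambda^{r-1}$, $r\ge1$, is non-increasing and at most $r4^{1-r}$. Each value of $r$ occurs for at most two $z$.
- At most two $z$ have $z^\circ=x$. On the others, the map $z\mapsto z^\circ$ is injective.
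- If $z^\circ\ne x$ is occupied, then $0\le r_{z^\circ}<r_z$, so $r_z\lambda^{r_z-1}\le(r_{z^\circ}+1)\lambda^{r_{z^\circ}}$.

The result is
$$w_xe_x\le\eta(C+w_x+w_xe_x)+\frac{\lambda^2}\eta\sum_zr_{xz}4^{1-r_{xz}}J_z .$$
Since $w_x\ge1$ and $\eta\le1/2$, summing over singletons gives
$$\sum_{N_x=1}e_x\le C\eta T_n+\frac{2\lambda^2}\eta\sum_{N_z\ge1}\gamma_zJ_z,\qquad\gamma_z=\sum_{x\ne z,\,N_x=1}r_{xz}4^{1-r_{xz}}.\tag{16}$$

By (7) with $u=1/2$, we have $\gamma_z\le16\max_x r_{xz}2^{-r_{xz}}\le8$. We claim that $\gamma_z\to0$ almost surely for each fixed $z$. This is clear if $\mathcal D$ is finite. Otherwise take any $y\in\mathcal D$ with $y>z$. Eventually $y$ is occupied and all singletons exceed $y$, so that $r_{xz}\ge y-z$ for all of them. Letting $y\to\infty$ proves the claim.

Now (9) and (12) give $\sum\gamma_zJ_z=o_p(n)$. As $\eta$ is arbitrary, (15) and (16) imply
$$\sum_{N_x=1}g_x=T_n+o_p(T_n+n\lambda^2).$$
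Adding (14) and subtracting (13) proves (ii). $\square$

**Lemma 7.3.** *Let $H_n=\sum_{N_x\ge1}1/N_x$.*

*(i) If $\mathcal D$ is infinite, then $\limsup_nP(T_n\ge1)\ge e^{-1}$.*

*(ii) For $\alpha>0$, $T_n=O_p(n^{1/\alpha})$ if and only if $\bar F(x)=O(x^{-\alpha})$, and then $H_n=O_p(n^{1/\alpha})$. The same holds with $o$ in place of $O$.*

*(iii) If $\mathcal D$ is infinite, then $T_n=O_p(1)$ if and only if (G) holds, and then $H_n=O_p(1)$.*

*(iv) Under (A), $S_n^+=o_p(\sqrt{n(1+H_n)})$ and $S_n^-=o_p(\sqrt{n(1+T_n)})$.*

*Proof.* We begin with a bound on $\sigma_n=Es_n=n\sum_xp(x)(1-p(x))^{n-1}$. Since $1-p(x)-p(y)\le(1-p(x))(1-p(y))$,
$$Es_n(s_n-1)\le\Big\{n\sum_xp(x)(1-p(x))^{n-2}\Big\}^2\le(\sigma_n+2)^2 .$$
The last step uses $nq(1-q)^{n-2}\le2$ for $0\le q\le1$. Thus $\operatorname{Var}s_n\le5\sigma_n+4$, and Chebyshev's inequality gives
$$\sigma_n=O_p(1+s_n)=O_p(1+T_n).\tag{17}$$

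(i) Let $x\to\infty$ in $\mathcal D$ and take $n=\lceil1/p(x)\rceil$. Then $P(N_x=1)\to e^{-1}$.

(ii) Sufficiency follows from $T_n\le2X^{(1)}$, $H_n\le X^{(1)}+1$ and $P(X^{(1)}\ge x)\le n\bar F(x)$.

For necessity, put $u_j=2^{j\alpha}\bar F(2^j)$ and suppose that $\limsup u_j>\gamma>0$. Infinitely many $j$ satisfy both $u_j>\gamma$ and $u_{j-1}\le2u_j$. Otherwise, backward iteration would give $u_{j_0}>2^{j-j_0}\gamma$ for a fixed $j_0$ and arbitrarily large $j$.

For these $j$, let $f=\bar F(2^j)$ and $n=\lceil1/f\rceil$. Consider the event that one observation is at least $2^j$ and all others are below $2^{j-1}$. For large $j$, its probability is at least
$$nf(1-2^{\alpha+1}f)^{n-1}\to\exp(-2^{\alpha+1}).$$
On this event $T_n\ge2^{j-1}\ge\frac12(\gamma n/2)^{1/\alpha}$. If $\bar F$ is not $o(x^{-\alpha})$, the argument applies to some $\gamma$. If $\bar F$ is not $O(x^{-\alpha})$, it applies to every $\gamma$. The probability bound does not depend on $\gamma$, so both converses follow.

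(iii) Suppose that $T_n=O_p(1)$. By (17), $\sigma_n$ is bounded. Each cell with $1/(2n)<p(x)\le1/n$ contributes at least $1/(2e)$ to $\sigma_n$. This gives the second part of (G).

If the first part fails for every $m$, choose $y_m$ with $\bar F(y_m+m)>f_m/2$, where $f_m=\bar F(y_m)$. Then $f_m\le2\bar F(m)\to0$. Take $n=\lceil1/f_m\rceil$. With probability at least $1/(2e)+o(1)$, one observation is at least $y_m+m$ and all others are below $y_m$. On that event $T_n\ge m$, which contradicts tightness.

Conversely, assume (G). Grouping the probabilities dyadically gives
$$EH_n\le\sum_{x\in\mathcal D}\min\{np(x),\,2/(np(x))\}=O(1).$$
Let $x_n\to\infty$ be the largest integer with $\bar F(x_n)\ge1/n$, and fix an integer $\ell\ge2$. Then $P(X^{(1)}>x_n+\ell m)\le2^{-\ell}$.

For $\ell\le j\le x_n/m$, the block $[x_n-jm,\,x_n-(j-1)m)$ has probability at least $2^{j-1}/n$. By Chebyshev's inequality, it contains fewer than two observations with probability at most $2^{3-j}$. For large $n$, with probability at least $1-17\cdot2^{-\ell}$, all these blocks therefore contain at least two observations and $X^{(1)}\le x_n+\ell m$. Every singleton then has $d_x\le2\ell m$, so $T_n\le2\ell mH_n$. Hence $T_n=O_p(1)$.

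(iv) For any fixed $L$, the Cauchy–Schwarz inequality gives
$$S_n^+\le2\sum_{N_x\ge2}\frac{M_x}{N_x}\le O_p(1)+C\Big(H_n\sum_{x\in\mathcal D,\,x>L}B_x\Big)^{1/2}.$$
Letting $L\to\infty$ and using (12) proves the first bound. For the second,
$$ES_n^-\le n\sum_{x\in\mathcal D}\tilde p(x)(1-p(x))^{n-1}\le\sqrt{n\sigma_n}\,\Big\{\sum_{x\in\mathcal D}\frac{\tilde p(x)^2}{p(x)}(1-p(x))^{n-1}\Big\}^{1/2}.$$
The last factor tends to zero by (A) and dominated convergence. Now apply (17). $\square$
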